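# POLE: Monotonicity saves a dimension on the tail-latency SLA of cloud microservices, but not on the average SLA

Claude

*Autonomous unpublished manuscript*

**Keywords:** Microservice resource management; Service-Level Agreement; Constrained Bayesian optimization; Monotone constraints; Minimax rates

## Abstract

The POBO model of microservice resource management has two Service-Level Agreements (SLAs): an average-latency constraint shared by all request types, and a tail-latency constraint on each priority request. Measured latency falls as resources are added, but the existing guarantees do not use this. We ask which SLA it makes easier to learn, and find that it is the stricter one. We propose POLE (POoling and LEvel search), assuming that added resources never break a satisfied tail SLA. Fix the number of request types and a Slater margin, and let the horizon $T$ be known. With $d$ resources and Matérn-$\nu$ kernels, POLE has regret $\tilde O(T^{(\nu+d)/(2\nu+d)})$, average violation $O(1)$ and tail violation $\tilde O(T^{(\nu+d-1)/(2\nu+d-1)})$. The last rate is that of a $(d-1)$-dimensional problem, and is $\tilde O(\sqrt T)$ for a single resource. For $\nu>1$ we determine the whole regret–violation frontier up to logarithmic factors, and prove that a monotone average latency gives no such saving. We also show that optimistic decision rules can gain nothing from monotonicity.

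## 1. Introduction

### 1.1. Motivation

Guo, Cao, He, Liu and Shi [1] model microservice resource management as a kernelized bandit with two kinds of SLA. Violations of the system-wide latency constraint may cancel across requests, whereas violations of the tail constraint may not. Their algorithm POBO is stated to achieve $O(\gamma_T\sqrt T)$ regret, $O(1)$ average violation and $O(\gamma_T\sqrt T)$ tail violation, where $\gamma_T$ is the information gain.

Their measurements show more structure than their model uses. In Fig. 1(a) of [1], P90 latency decreases with the number of containers and then flattens. This suggests a question.

> If more resources never hurt, which of the two SLAs becomes cheaper to learn, and by how much?

Three obstacles prevent an answer by binary search.

First, latency curves have plateaus. When a plateau lies near the SLA threshold, one comparison can take most of the horizon, and running it at an oversized configuration causes linear regret.

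Second, optimism searches from the wrong side. It tries the cheapest plausible configuration, but a violation observed there says nothing about larger ones. Only a violation at a large configuration rules out many alternatives.

Third, the average SLA couples the request types. The best configuration for one type moves with what is learned about the others, so the types cannot be searched separately.

### 1.2. Related work

**Constrained Bayesian optimization.** CKB [2] controls average violation. RPOL [3] and CONFIG [4] control cumulative violation, and POBO [1] combines the two requirements. Recent work treats stochastic contexts with long-term constraints, for kernels [5] and for general function classes [6]. These bounds use the complexity of the whole configuration space. Theorem 3(c) shows that, in the Matérn case, no algorithm avoids this without further structure.

**Monotone constraints.** The closest work is that of Losalka and Scarlett [7,8], whose safety function is monotone in one variable. They obtain zero violation starting from known safe actions. With a separate objective [8], they require a known positive lower bound on the slope of the constraint, and their regret grows with its inverse and with the full information gain. Our assumption involves all coordinates, but it allows plateaus and needs no known safe action. Monotone thresholding bandits [9] concern pure exploration. Lunghi et al. [10] obtain bounds in terms of the number of monotone lines of arms, under feedback that reveals other arms of the played line. We observe only the played configuration.

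**Techniques we build on.** We use fixed-design confidence bounds [11], batched and random exploration [12,13], uniform sampling of surviving candidates [14], and constraint tightening [1,15]. Pooled interval tests come from shape-restricted inference [16]. Our level search is related to level methods [17] and to the budget of conservative bandits [18]. Our lower bounds adapt the hidden-bump method of [19] and a change-of-measure argument similar to that of [20]. To our knowledge, the dimension saving under both SLAs and the resulting frontier are new.

### 1.3. Main contribution

- **Algorithm design.** POLE samples uniformly among the policies that might reach a target utility, and pools tail observations along chains of configurations. Resources saved under earlier targets pay for lowering the target, so only $O(\log T)$ targets are needed.
- **Upper bounds.** On a finite configuration set and for arbitrary kernels, the tail violation depends only on a cross-section of the set (Theorem 1). With one resource it is $\tilde O(\sqrt T)$, with no smoothness assumption on the tail latency.
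- **Optimality.** For Matérn kernels with $\nu>1$, Theorems 2 and 3 give matching exponents at every polynomially sublinear regret level. Proposition 1 shows that optimistic rules miss the saving.

The table lists exponents of $T$ for Matérn kernels. It assumes a known horizon, a fixed number of request types and a fixed Slater margin. Both algorithms have $O(1)$ average violation.

| | Regret | Tail violation | Tail, $d=1$, $\nu=3/2$ |
|---|---|---|---|
| POBO, as stated in [1] | $\frac12+\frac{d}{2\nu+d}$ | $\frac12+\frac{d}{2\nu+d}$ | $3/4$ |
| Lower bound without monotonicity ($\nu>1$) | any value below $1$ | $\frac{\nu+d}{2\nu+d}$ | $5/8$ |
| POLE (both optimal for $\nu\ge 3/2$) | $\frac{\nu+d}{2\nu+d}$ | $\frac{\nu+d-1}{2\nu+d-1}$ | $1/2$ |

Section 2 formulates the problem and Section 3 presents POLE. Section 4 analyzes it, Section 5 studies optimality, and Section 6 concludes. The appendices contain the remaining proofs.

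## 2. Microservice resource management with ordered configurations

There is a set $\mathcal C$ of $K$ request types, with priority types $\mathcal C_p\subseteq\mathcal C$. The configuration set $\mathcal X\subset\mathbb R^d$ is ordered coordinatewise. Until Section 5 it is finite, with $N$ elements.

In period $t$, a type $c_t$ is drawn independently from an unknown law $P$. The manager sees $c_t$, chooses $x_t$, and observes
$$r_t=f(c_t,x_t)+\eta_t,\qquad v_t=g(c_t,x_t)+\xi_t,\qquad w_t=G(c_t,x_t)+\tau_t,$$
where $w_t$ is observed only if $c_t\in\mathcal C_p$. Here $f$ is the resource utility, and $g$ and $G$ are the average and tail latencies minus their thresholds.

A *policy* $\pi$ assigns a distribution $\pi(\cdot|c)$ on $\mathcal X$ to each type. For a function $\varphi$, write $\varphi(\pi)$ for the mean of $\varphi(c,x)$ under $c\sim P$ and $x\sim\pi(\cdot|c)$. A policy is *tail-feasible* if it serves priority types only with configurations satisfying $G(c,x)\le0$. The benchmark is
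$$\mathrm{OPT}=\sup\{f(\pi):\ \pi\text{ tail-feasible},\ g(\pi)\le0\}.$$
This is the stronger of the two benchmarks in [1], given by (16)–(18) there.

### 2.1. Bayesian optimization

Given a kernel $k$ and observations $\mathbf y$ at points $z_1,\dots,z_n$, the Gaussian process (GP) estimates are
$$\mu(z)=\mathbf k(z)^\top(\mathbf K+I)^{-1}\mathbf y,\qquad \sigma^2(z)=k(z,z)-\mathbf k(z)^\top(\mathbf K+I)^{-1}\mathbf k(z),$$
where $\mathbf K=[k(z_i,z_j)]$ and $\mathbf k(z)=[k(z_i,z)]$. The information gain of a set $Z$ is
$$\gamma_T(k,Z)=\sup_{z_1,\dots,z_T\in Z}\tfrac12\ln\det(I+\mathbf K).$$
The three functions have kernels $k^f,k^g,k^G$. Let $\gamma_T\ge1$ be a known upper bound on $\gamma_T(k^f,\mathcal X)$ and $\gamma_T(k^g,\mathcal X)$.

### 2.2. Chain partitions

A *chain partition* splits $\mathcal X$ into cells and arranges the cells into $W$ disjoint lists, called chains. In a chain $A_1,A_2,\dots$ we require $x\le x'$ whenever $x\in A_i$, $x'\in A_j$ and $i<j$. A *segment* is a union of consecutive cells of one chain. A *cross-section* is a union of one cell from each chain.

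Let $\tilde k(x,x')$ equal $k^G(x,x')$ when $x$ and $x'$ share a cell, and $0$ otherwise. Define
$$\omega_T=\max\{\gamma_T(\tilde k,Z):\ Z\text{ a cross-section}\}.$$
For example, pod counts form one chain of singleton cells. A cube divided into $M^d$ subcubes has at most $dM^{d-1}$ diagonal chains.

## 3. Algorithm design

### 3.1. Framework overview

POLE runs in *stages*. Each stage fixes a target utility $u$ and tries to meet it under both SLAs. It ends when it refutes the target or reaches a deadline. A stage consists of *batches*, and each batch is followed by an elimination of candidate policies.

The candidate set $\Pi$ consists of all triples $(y,y',\alpha)$ with $y,y':\mathcal C\to\mathcal X$ and $\alpha\in\{0,1/T,\dots,1\}$. Such a policy serves type $c$ with $y'(c)$ with probability $\alpha$, and with $y(c)$ otherwise. Thus $|\Pi|=N^{2K}(T+1)$. Set
$$\beta=1+\sqrt{2\ln(10KN^2T^2)},\qquad B=(4+7\ln T)(1+\log_2|\Pi|)(1+\log_2T),$$
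$$\varepsilon=32\beta\sqrt{K\gamma_TB/T}.$$

### 3.2. Online resource management algorithm

**Learning.** After a batch of $n$ periods, POLE uses the data of that batch only. For each type separately, it fits GPs to $f$, $g$ and $G$ with kernels $k^f$, $k^g$ and $\tilde k$. It forms
$$\hat f=\mu^f+\beta\sigma^f,\qquad\check g=\mu^g-\beta\sigma^g,\qquad\check G=\mu^G-\beta\sigma^G,$$
each clipped to $[-1,1]$. Let $\hat P$ be the empirical type distribution and let $\zeta=\beta\sqrt{K/n}$. We write $\varphi_{\hat P}(\pi)$ for $\varphi(\pi)$ computed with $\hat P$ in place of $P$.

**Pooling.** For a priority type $c$ and a segment $I$, let $n_{c,I}$ count the periods of the batch with $c_t=c$ and $x_t\in I$. The *test on $(c,I)$ fires* if the sum of $w_t$ over those periods exceeds $\beta\sqrt{n_{c,I}}$. A priority pair $(c,x)$ is *flagged* in either of two cases:

- $\check G(c,x)>0$;
- a test fires on some $(c,I)$, and the cell of $x$ precedes $I$ in its chain.

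**Elimination.** A policy $\pi$ *survives* the batch if
$$\hat f_{\hat P}(\pi)+\zeta\ge u,\qquad\check g_{\hat P}(\pi)-\zeta\le-\varepsilon,\qquad\pi(x|c)=0\ \text{ for all flagged }(c,x).\tag{1}$$

---

**POLE Framework**

**Initialization:** period $t=1$, upper bound $U=1$, credit $H=1$.

While $t\le T$ and $U\ge-1$, run a stage.

1. **Level.** Set $u=U-H/(2t)$, $\mathcal S=\Pi$ and $n=1$. The stage may use periods $t,\dots,\min\{2t-1,T\}$.
2. While $\mathcal S\ne\emptyset$ and the stage has periods left, run a batch.
   - **Decision.** In each of the next $n$ periods (fewer if the deadline comes first), draw a fresh uniform $\pi\in\mathcal S$ and serve the request with it.
   - **Elimination.** Let $\mathcal S'$ be the members of $\mathcal S$ that satisfy (1).
   - **Batch update.** If $|\mathcal S'|\ge|\mathcal S|/2$, double $n$. Otherwise reset $n=1$. Set $\mathcal S=\mathcal S'$.
3. **Credit update.** If $\mathcal S=\emptyset$, set $U=u$ and $H=3H/2$. Otherwise set $H=H/2$. Advance $t$ to the first unserved period.

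If $U<-1$, the search *aborts* and any remaining periods are served arbitrarily.

---

The intuition is as follows. The value $U$ is a certified upper bound on the attainable utility, and $H$ is the amount by which past targets exceed it. A stage risks half of this credit on a target below $U$, which admits larger and more informative configurations. If the target is refuted, $U$ drops and every past period gains credit, so $H$ grows geometrically.

Within a stage, a batch is doubled only when at least half of the candidates survive. The next sampling law is then at most twice the previous one. Hence the previous batch has already examined whatever the next one plays, however the average SLA couples the types.

## 4. Theoretical analysis

As in [1], the metrics are
$$\mathcal R(T)=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^Tf(c_t,x_t),\qquad\mathcal V_{ave}(T)=\mathbb E\sum_{t=1}^Tg(c_t,x_t),$$
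$$\mathcal V_{tail}(T)=\mathbb E\sum_{t=1}^TG^+(c_t,x_t)\,\mathbb I\{c_t\in\mathcal C_p\}.$$

**Assumption 1.** Each kernel satisfies $k(x,x)\le1$. For each type $c$, the functions $f(c,\cdot)$, $g(c,\cdot)$ and $G(c,\cdot)$ have norm at most $1$ in the corresponding reproducing kernel Hilbert spaces (RKHSs).

**Assumption 2.** The triples $(\eta_t,\xi_t,\tau_t)$ are i.i.d. and independent of the arrivals and of the manager's randomization. Each coordinate is centered and $1$-sub-Gaussian.

**Assumption 3.** Some tail-feasible policy $\pi_0$ has $g(\pi_0)\le-\delta$, where $\delta\in(0,1]$.

**Assumption 4.** If $c\in\mathcal C_p$, $x\le x'$ and $G(c,x)\le0$, then $G(c,x')\le0$.

Assumption 1 implies $|f|,|g|,|G|\le1$. Assumption 3 is Slater's condition in the form used in Appendix C.2 of [1], and POLE does not need to know $\delta$. Assumption 4 is the new one. It holds whenever tail latency is nonincreasing, and it also permits fluctuations that do not recross the threshold.

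**Theorem 1.** *Let $\mathcal X$ be finite and let Assumptions 1–4 hold. Fix any chain partition, put $L=\ln(2KNT)$, and suppose $\varepsilon+1/T\le\delta$. Then POLE achieves*
$$\mathcal R(T)=O\!\Big(\frac{KL^2}{\delta}\sqrt{\gamma_TT}\Big),\qquad\mathcal V_{ave}(T)\le0,\qquad\mathcal V_{tail}(T)=O\big(KL^2\sqrt{(W+\omega_T)T}\big),$$
*with absolute implied constants.*

**Remark 1.** Fix $K$ and $\delta$. If $\gamma_T=O(T^\theta)$ with $\theta<1$ and $N$ is polynomial in $T$, the condition on $\varepsilon$ holds beyond some $T_0$. For smaller horizons $\mathcal V_{ave}(T)\le T_0$, so $\mathcal V_{ave}(T)=O(1)$ for all $T$.

**Remark 2.** The proof bounds the norm of $G$ only within single cells. With singleton cells and $k^G(x,x)=1$, it needs only $|G|\le1$, and $\omega_T\le W\ln(1+T)$. By Dilworth's theorem, $W$ can then be taken as the largest number of pairwise incomparable configurations. For pod counts, $W=1$ and $\mathcal V_{tail}(T)=O(KL^{5/2}\sqrt T)$.

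Call a batch *valid* if it satisfies three conditions.

- (V1) $|\varphi-\mu^\varphi|\le\beta\sigma^\varphi$ at every pair, for $\varphi\in\{f,g,G\}$. For $G$, only priority pairs are included.
- (V2) The total noise in each test $(c,I)$ is at most $\beta\sqrt{n_{c,I}}$ in absolute value.
- (V3) $\|\hat P-P\|_1\le\zeta$.

**Lemma 1.** *Given the past, a batch is valid with probability at least $1-T^{-2}$. A valid batch does not eliminate any tail-feasible policy with $f(\pi)\ge u$ and $g(\pi)\le-\varepsilon$.*

Hence the event $\mathcal E$ that all batches are valid has probability at least $1-1/T$.

### 4.1. Regret bound

Let $u^*$ be the largest utility of a tail-feasible $\pi\in\Pi$ with $g(\pi)\le-\varepsilon$. Let $u_t$ be the level in force in period $t$. We write $\sum'$ for a sum over the periods served in batches, which are all periods unless the search aborts.

**Lemma 2.** *The value $u^*$ is well defined, and $u^*\ge\mathrm{OPT}-2(\varepsilon+1/T)/\delta-1/T$.*

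**Lemma 3.** *There are at most $4+7\ln T$ stages and at most $B$ batches, and $-5/2\le u_t\le1$. On $\mathcal E$ the search does not abort, and $\sum_{t=1}^Tu_t\ge Tu^*-3$.*

**Lemma 4.** *Both $\mathbb E\sum'(u_t-f(c_t,x_t))$ and $\mathbb E\sum'(g(c_t,x_t)+\varepsilon)$ are at most $\varepsilon T-2$.*

Set $u_t=f(c_t,x_t)$ after an abort. The quantity $Tu^*-\sum_{t=1}^Tu_t$ is at most $3$ on $\mathcal E$, and at most $4T$ always. Its mean is therefore at most $7$, and
$$\mathcal R(T)\le T(\mathrm{OPT}-u^*)+7+\varepsilon T\le\frac{2(\varepsilon T+1)}{\delta}+\varepsilon T+8.$$
Since $\beta\sqrt B=O(\sqrt KL^2)$, this proves the regret bound.

### 4.2. Average latency violation bound

An abort has probability at most $1/T$, and $g+\varepsilon\le2$. The periods after an abort thus add at most $2$ to the second expectation in Lemma 4. We obtain $\mathcal V_{ave}(T)+\varepsilon T\le\varepsilon T$, as claimed.

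### 4.3. Tail latency violation bound

Given the past, the pairs $(c_t,x_t)$ in a batch are i.i.d. with law
$$q(c,x)=P(c)\,\frac1{|\mathcal S|}\sum_{\pi\in\mathcal S}\pi(x|c).$$
The saving comes from the next lemma. Pooling handles all but two cells of each chain, so the GP has to learn only two cross-sections.

**Lemma 5.** *After a batch of length $n$, let $F$ be the set of unflagged priority pairs. Given the past before the batch,*
$$\mathbb E\int_FG^+\,dq\le20\beta\sqrt{K(W+\omega_T)/n}.$$

Surviving policies put no mass on flagged pairs. We may therefore apply Lemma 6 below with
$$\ell(\pi)=(G^+\mathbb I_{\mathcal C_p})(\pi),\qquad e(\pi)=(G^+\mathbb I_F)(\pi).$$
Adding at most $1$ for an abort gives
$$\mathcal V_{tail}(T)\le\big(80\beta\sqrt{K(W+\omega_T)}+2\big)\sqrt{BT}+5.$$
This completes the proof of Theorem 1.

### 4.4. A key property

One statement converts errors under the previous batch's law into cumulative loss, for all three metrics.

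**Lemma 6 (A key property).** *Let $\ell:\Pi\to(-\infty,2]$ be a loss that is fixed within each stage. Suppose every batch, with length $n$ and candidate set $\mathcal S$, has a random function $e\ge0$ on $\mathcal S$ such that:*

1. *if the batch is valid, then $\ell(\pi)\le e(\pi)$ for every survivor $\pi$;*
2. *given the past, the average of $e$ over $\mathcal S$ has expectation at most $A/\sqrt n$, for a constant $A$.*

*Then the policies $\pi_t$ drawn by POLE satisfy*
$$\mathbb E\sum\nolimits'\ell(\pi_t)\le(4A+2)\sqrt{BT}+4.$$

## 5. The regret–violation frontier

Let $\mathcal X=[0,1]^d$, and let all three kernels be the Matérn-$\nu$ kernel with a fixed length scale. The notation $\tilde O$ hides logarithmic factors and dependence on $K$, $\delta$, $d$ and the kernel. Define
$$a_0=\frac{\nu+d}{2\nu+d},\qquad b(a)=\frac12+\frac{d-1}{2}\min\Big\{1-a,\ \frac1{2\nu+d-1}\Big\}.$$

### 5.1. Achievable rates

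**Theorem 2.** *Let Assumptions 1–4 hold. On a suitable grid and chain partition, POLE has $\mathcal V_{ave}(T)=O(1)$ together with the following bounds.*

*(a) For every $\nu>0$,*
$$\mathcal R(T)=\tilde O(T^{a_0}),\qquad\mathcal V_{tail}(T)=\tilde O\big(T^{(\nu+d-1)/(2\nu+d-1)}\big).$$

*(b) For $\nu>1$ and any chosen $a\in[a_0,1)$,*
$$\mathcal R(T)=\tilde O(T^a),\qquad\mathcal V_{tail}(T)=\tilde O(T^{b(a)}).$$

### 5.2. Lower bounds

Write $\bar x$ for the mean of the coordinates of $x$. Fix a small constant $\kappa>0$, specified in Appendix F. A *basic instance* has one priority type, independent standard Gaussian noises, and the known utility $f(x)=-\kappa\bar x$. It satisfies Assumptions 1–3 with $\delta=\kappa/2$. It is *monotone* if both $g$ and $G$ are nonincreasing in every coordinate.

**Theorem 3.** *Let $\nu>1$. There is $\kappa_0>0$, depending only on $d$ and the kernel, such that the following hold for every algorithm and all large $T$.*

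*(a) On some monotone basic instance, $\mathcal R(T)+\mathcal V_{ave}(T)\ge\kappa_0T^{a_0}$.*

*(b) Let $1\le R_0\le\kappa_0T$. If $\mathcal R(T)\le R_0$ on all monotone basic instances, then on one of them*
$$\mathcal V_{tail}(T)\ge\kappa_0\sqrt T\,\min\big\{T/R_0,\ T^{1/(2\nu+d-1)}\big\}^{(d-1)/2}.$$

*(c) If $\mathcal R(T)\le\kappa_0T$ on all basic instances, monotone or not, then $\mathcal V_{tail}(T)\ge\kappa_0T^{a_0}$ on one of them.*

Theorems 2 and 3 together answer the opening question.

**Corollary 1.** *Let $\nu>1$, $\delta\le\kappa/2$ and $a<1$. Under Assumptions 1–4, the guarantees*
$$\mathcal R(T)=\tilde O(T^a),\qquad\mathcal V_{ave}(T)=O(1),\qquad\mathcal V_{tail}(T)=\tilde O(T^b)$$
*are simultaneously achievable if and only if $a\ge a_0$ and $b\ge b(a)$.*

For $\nu\ge3/2$ we have $1-a_0\ge1/(2\nu+d-1)$, so both exponents in Theorem 2(a) are optimal.

The asymmetry between the SLAs has a simple cause. A latency improvement anywhere in the cube can be traded for resources under the average SLA, so the whole cube must be searched. Under the tail SLA, an improvement matters only where it moves the boundary of the feasible set.

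### 5.3. Why optimism misses the saving

Define the over-provisioning
$$\mathcal R_{over}(T)=\mathbb E\sum_{t=1}^T(\mathrm{OPT}-f(x_t))^+.$$

**Proposition 1.** *Let $d=1$, $\nu>1$, and let $T$ be large. Suppose an algorithm has $\mathcal R_{over}(T)\le T^{(2\nu-1)/(2\nu+1)}$ on all monotone basic instances with $g\equiv-\kappa$. Then on one of them $\mathcal V_{tail}(T)=\Omega(T^{(\nu+1)/(2\nu+1)})$.*

This is the rate of Theorem 3(c), in which monotonicity is absent. It applies to every rule that maximizes $f(x)-\hat Q_t\check G_t^+(x)$ with $\hat Q_t\ge0$. This is the form of RPOL, and of POBO without its average-latency term, when the utility is known.

Indeed, let $\check G_t$ be any lower confidence bound that holds for all $x$ and $t$ with probability $1-1/T$, even one that exploits monotonicity. While it holds, the optimal configuration receives no penalty, so $f(x_t)\ge\mathrm{OPT}$. Hence $\mathcal R_{over}(T)\le\kappa$.

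### 5.4. Limitations

POLE needs the horizon, and its guarantees are in expectation at that horizon. It enumerates $\Pi$, so its running time is polynomial in $N$ and $T$ only for fixed $K$. We do not claim an optimal dependence on $K$ or $\delta$, or matching lower bounds for $\nu\le1$. As in [1], regret lets savings offset over-provisioning, and Proposition 1 shows that substantial over-provisioning is necessary for the saving. We report no experiments.

## 6. Conclusion

We studied what monotone latency curves are worth in the two-SLA model of POBO. For Matérn kernels with $\nu>1$, they remove one dimension from the cost of the tail SLA and none from the cost of the average SLA. POLE attains the resulting frontier up to logarithmic factors. Whether the same rates can be reached in time polynomial in the number of request types remains open.

## Appendix A. Proof of the key property

The length $n_b$ and candidate set $\mathcal S_b$ of batch $b$ are fixed before it begins. Its conditional expected loss is $n_b$ times the average of $\ell$ over $\mathcal S_b$.

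A batch that opens a stage or follows a reset has length $1$. By the batch count in Lemma 3, such batches cost at most $2\min\{B,T\}\le2\sqrt{BT}$ in total.

Any other batch $b+1$ has $n_{b+1}\le2n_b$. Its candidates are survivors of batch $b$, and they form at least half of $\mathcal S_b$. Since $e_b\ge0$, its conditional expected loss is at most
$$4n_b\cdot\frac1{|\mathcal S_b|}\sum_{\pi\in\mathcal S_b}e_b(\pi)+4n_b\,\mathbb I\{\text{batch }b\text{ is invalid}\}.$$
Given the past before batch $b$, this has mean at most $4A\sqrt{n_b}+4n_b/T^2$. Sum over $b$, using $\sum_bn_b\le T$ and $\sum_b\sqrt{n_b}\le\sqrt{BT}$. ∎

## Appendix B. Estimation errors

### B.1. Proof of Lemma 1

Condition on the past and on all pairs $z_i$ of the batch. These pairs are independent of the batch's noise.

For (V1) we use the argument of [11]. Fix a pair $z$, and keep the samples of the same type, and for $G$ also of the same cell. With $\mathbf a=(\mathbf K+I)^{-1}\mathbf k(z)$, direct expansion gives
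$$\sigma^2(z)=\Big\|k(z,\cdot)-\sum_ia_ik(z_i,\cdot)\Big\|^2+\|\mathbf a\|_2^2.$$
So the bias of $\mu(z)$ is at most $\sigma(z)$, and its noise is $\sigma(z)$-sub-Gaussian. Each inequality in (V1) thus fails with probability at most $p=2e^{-(\beta-1)^2/2}$. The same bound holds for each inequality in (V2).

For (V3), condition only on the past. Hoeffding's inequality over the $2^K$ sign vectors bounds the failure probability by $(2e^{-\beta^2/2})^K\le p$. There are at most $5KN^2$ inequalities in all, and $5KN^2p=T^{-2}$.

In a valid batch, $\hat f\ge f$, $\check g\le g$ and $\check G\le G$. Replacing $P$ by $\hat P$ changes the mean of a $[-1,1]$-valued function by at most $\zeta$. Hence the policies in the lemma satisfy the first two conditions of (1).

It remains to show that flagged pairs have $G>0$. This is clear if $\check G>0$. If a test on $(c,I)$ fires, (V2) yields a sampled $x'\in I$ with $G(c,x')>0$. Every $x$ in a preceding cell satisfies $x\le x'$, so $G(c,x)>0$ by Assumption 4. ∎

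### B.2. A variance bound

Let $z_1,\dots,z_n$ be i.i.d. with law $q$, and let $Z$ be a fixed set whose $n$-point information gain is at most $\Gamma$. We claim that
$$\mathbb E\int_Z\sigma\,dq\le2\sqrt{\Gamma/n}.\tag{2}$$
Let $\sigma_i$ be the posterior deviation after $i$ samples. It is nonincreasing in $i$, so
$$n\,\mathbb E\int_Z\sigma_n^2\,dq\le\mathbb E\sum_{i=1}^n\sigma_{i-1}^2(z_i)\,\mathbb I\{z_i\in Z\}.$$
Discarding the samples outside $Z$ only increases each term. Now use $s\le2\ln(1+s)$ on $[0,1]$ and the identity $\sum_i\ln(1+\sigma_{i-1}^2(z_i))=\ln\det(I+\mathbf K)$ for the retained samples [21]. They bound the right side by $4\Gamma$, and Cauchy–Schwarz gives (2).

Fitting the types separately amounts to using a kernel that is block diagonal in the type. Information gains add over the blocks.

## Appendix C. Proofs for the regret and average violation

### C.1. Proof of Lemma 2

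The points $(f(\pi),g(\pi))$ of tail-feasible policies form a convex polygon whose vertices come from deterministic policies. Mix an optimal policy with $\pi_0$, giving $\pi_0$ the weight $\theta=(\varepsilon+1/T)/\delta\le1$. The mixture has $f\ge\mathrm{OPT}-2\theta$ and $g\le-\varepsilon-1/T$.

Increase the first coordinate until the boundary of the polygon is reached. The resulting point comes from a mixture of two deterministic tail-feasible policies. Rounding its weight to the nearest multiple of $1/T$ changes each coordinate by at most $1/T$. ∎

### C.2. Proof of Lemma 3

Put $u_0=2$. We claim that a stage starting in period $t$ has
$$H=\sum_{s=0}^{t-1}(u_s-U).\tag{3}$$
This holds initially. Let the stage last $j\le t$ periods.

- If its level is refuted, $U$ falls by $H/(2t)$. Each of the $t$ old terms grows by that amount and the new terms vanish. The sum becomes $3H/2$.
- Otherwise the sum becomes $H-jH/(2t)\ge H/2$. Unless the horizon has ended, $j=t$, so the sum is $H/2$ and $t$ doubles.

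This proves (3), and shows that the sum is still positive after the last stage.

Whenever a stage starts, $U\ge-1$, so (3) gives $H\le3t$. Hence $-5/2\le u\le1$. Suppose the last stage is preceded by $r$ refuted stages and $m$ others. Then $2^m\le T$ and $(3/2)^r2^{-m}=H\le3T$. The number of stages is therefore at most
$$1+\log_2T+\log_{3/2}(3T^2)\le4+7\ln T.$$
Each reset more than halves $\mathcal S$. So a stage has at most $1+\log_2|\Pi|$ doubling sequences, each with at most $1+\log_2T$ batches. This gives the bound $B$.

On $\mathcal E$, Lemma 1 shows that a level $u\le u^*$ is never refuted. Thus $U\ge u^*\ge-1$ throughout, and there is no abort. Positivity of the final sum gives
$$\sum_{t=1}^Tu_t\ge(T+1)u^*-2\ge Tu^*-3.\qquad∎$$

### C.3. Proof of Lemma 4

By (1), (V1) and (V3), every survivor of a valid batch satisfies
$$u-f(\pi)\le2\beta\sigma^f(\pi)+2\zeta,\qquad g(\pi)+\varepsilon\le2\beta\sigma^g(\pi)+2\zeta.$$
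Take the left sides as $\ell$ and the right sides as $e$. By (2) with $\Gamma=K\gamma_T$, Lemma 6 applies with $A=6\beta\sqrt{K\gamma_T}$. Its bound is at most $30\beta\sqrt{K\gamma_TBT}\le\varepsilon T-2$. ∎

## Appendix D. Proof of Lemma 5

Condition on the past, so that $q$ is fixed. Consider a priority type $c$ and a chain $A_1,A_2,\dots$. Let $p$ be the $q$-mass of this type and chain, and put $\Lambda=np+\beta^2$. If $G(c,\cdot)\le0$ on the whole chain, it contributes nothing.

Otherwise let $A_j$ be the last cell containing a point with $G(c,x)>0$. Later cells contribute nothing. By Assumption 4, $G(c,\cdot)>0$ on all earlier cells. For $i<j$ define
$$I_i=A_i\cup\dots\cup A_{j-1},\qquad m_i=\int_{\{c\}\times I_i}G\,dq.$$
Let $i^*$ be the largest $i<j$ with $nm_i\ge6\beta\sqrt\Lambda$, or $0$ if there is none. Both $j$ and $i^*$ are fixed before the batch. We split the cells into three groups.

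**Cells strictly between $A_{i^*}$ and $A_j$.** By maximality of $i^*$, they contribute at most $6\beta\sqrt\Lambda/n$. Summing over at most $KW$ pairs of a type and a chain, Cauchy–Schwarz bounds their total by
$$6\beta\sqrt{KW/n}+6\beta^2KW/n.$$

**Cells before $A_{i^*}$.** Suppose $i^*\ge1$, and let $I=I_{i^*}$. Let $Y$ be the sum of $G(c_t,x_t)$ over the samples in $\{c\}\times I$. It is a sum of $n$ i.i.d. variables in $[0,1]$, and its mean is at least $6\beta\sqrt\Lambda\ge6\beta^2$. Chernoff bounds give
$$\Pr\big(Y\le3\beta\sqrt\Lambda\big)\le e^{-3\beta^2/4},\qquad\Pr(n_{c,I}>2\Lambda)\le e^{-2\beta^2}.$$
These two probabilities sum to at most $T^{-2}$. Outside both events, in a valid batch, the test statistic exceeds
$$3\beta\sqrt\Lambda-\beta\sqrt{n_{c,I}}\ge\beta\sqrt{n_{c,I}}.$$
The test then fires, and all cells before $A_{i^*}$ are flagged. The masses $p$ sum to at most $1$, so on valid batches this group contributes at most $T^{-2}$ in expectation.

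**The cells $A_j$ and, if $i^*\ge1$, $A_{i^*}$.** Let $Z$ collect these cells over all types and chains. For each type, $Z$ lies in two cross-sections, so its information gain is at most $2K\omega_T$. In a valid batch, an unflagged pair has $\check G\le0$, and hence $G^+\le2\beta\sigma^G$. By (2), this group contributes at most $4\beta\sqrt{2K\omega_T/n}$.

An invalid batch adds at most $T^{-2}$ in expectation. If $\beta\sqrt{KW/n}>1$, the lemma is trivial. Otherwise the total is at most
$$12\beta\sqrt{KW/n}+6\beta\sqrt{K\omega_T/n}+2T^{-2}\le20\beta\sqrt{K(W+\omega_T)/n}.\qquad∎$$

## Appendix E. Proof of Theorem 2

**Information gain of a small cube.** We adapt the projection argument of [22]. For any $n$ points in a cube of side $h\le1$, we show
$$\ln\det(I+\mathbf K)=O\big(\ln(1+n)+nh^{2\nu}\big).\tag{4}$$
The Matérn kernel has spectral density $S(\lambda)\asymp(1+|\lambda|^2)^{-\nu-d/2}$. For a fixed point $x_0$ of the cube, it has the feature map $x\mapsto e^{i\lambda\cdot(x-x_0)}\in L^2(S)$.

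Approximate this feature by its Taylor polynomial of degree $r=\lfloor\nu\rfloor$ on $|\lambda|\le1/h$, and by zero elsewhere. The approximations lie in a subspace whose dimension $D$ depends only on $\nu$ and $d$. Since $r+1>\nu$, the squared error is
$$O\Big(\int\min\{1,(h|\lambda|)^{2r+2}\}\,S(\lambda)\,d\lambda\Big)=O(h^{2\nu}).$$
Orthogonal projection onto the subspace gives $\mathbf K=\mathbf K_1+\mathbf K_2$, with both parts positive semidefinite, $\operatorname{rank}\mathbf K_1\le D$ and $\operatorname{tr}\mathbf K_2=O(nh^{2\nu})$. Concavity of $\ln\det$ gives
$$\ln\det(I+\mathbf K)\le\ln\det(I+\mathbf K_1)+\operatorname{tr}\mathbf K_2,$$
which proves (4).

Apply (4) to $\lceil T^{1/(2\nu+d)}\rceil^d$ subcubes and use Fischer's determinant inequality. This recovers $\gamma_T=\tilde O(T^{d/(2\nu+d)})$, so $\sqrt{\gamma_TT}=\tilde O(T^{a_0})$.

**Discretization.** Put $\rho=1$ if $\nu>1$, and $\rho=\nu/2$ otherwise. Then $\int|\lambda|^{2\rho}S<\infty$, so functions of norm at most $1$ are uniformly $\rho$-Hölder.

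Round every configuration *up* to the grid $\{1/m,\dots,1\}^d$. By Assumption 4, this preserves tail feasibility. It changes $f$ and $g$ by at most $e_m=O(m^{-\rho})$. For large $m$, the rounded $\pi_0$ has margin $\delta/2$. Mixing it into a rounded feasible policy with weight $e_m/\delta$ restores $g\le0$. So the grid benchmark is at least $\mathrm{OPT}-O(e_m/\delta)$.

**Part (a).** Take $M=\lceil T^{1/(2\nu+d-1)}\rceil$ and $m=\max\{M,\lceil T^{1/\rho}\rceil\}$. The cells are the grid points in the cubes $\prod_l((i_l-1)/M,\,i_l/M]$, for $i\in\{1,\dots,M\}^d$. The chains are the diagonals $i,\ i+\mathbf 1,\ i+2\cdot\mathbf 1,\dots$.

Each diagonal starts at an index with a coordinate equal to $1$, so $W\le dM^{d-1}$. By (4),
$$W+\omega_T=O\big(M^{d-1}\ln(1+T)+TM^{-2\nu}\big)=\tilde O\big(T^{(d-1)/(2\nu+d-1)}\big).$$
Discretization adds $O(1/\delta)$ to the regret. Theorem 1 and Remark 1 give the claim.

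**Part (b).** If $1-a\ge1/(2\nu+d-1)$, use part (a). Otherwise take $m=M=\lceil T^{1-a}\rceil$. The cells are singletons, so $W+\omega_T=\tilde O(m^{d-1})$. Discretization adds $O(T/(m\delta))=O(T^a/\delta)$ to the regret, and the tail violation is $\tilde O(\sqrt{Tm^{d-1}})=\tilde O(T^{b(a)})$. ∎

## Appendix F. Proofs of the lower bounds

The Matérn RKHS on the cube consists of the restrictions of functions in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm [23, Chapter 10].

Choose $\kappa\le1/4$ so that $\kappa$, $\kappa\bar x$, $\kappa(1-\bar x)$ and $\kappa(\frac12-\bar x)$ all have norm at most $1/2$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $(-1,1)^d$, with $\psi(0)=1$. For centers $z_j$ and a width $h\le1$, put $\psi_j(x)=\psi((x-z_j)/h)$. By scaling, there is $C_0\ge1$ with
$$\|\psi_j\|\le C_0h^{-\nu},\qquad|\partial_l\psi_j|\le C_0/(dh)\quad\text{for each coordinate }l.$$
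Below, $\kappa_1\le\kappa/C_0$ denotes a sufficiently small positive constant.

**Lemma 7.** *Let instances $j=1,\dots,J$ be obtained from instance $0$ by subtracting $\Delta\psi_j$ from one constraint function, where the $\psi_j$ have disjoint supports. If $J\ge8$ and $\Delta^2T\le J/16$, then some $j\ge1$ satisfies $\mathbb E_j\sum_t\psi_j(x_t)\le T/4$.*

*Proof.* Let $N_j$ count the plays in the support of $\psi_j$, and choose $j$ with $\mathbb E_0N_j\le T/J$. The Kullback–Leibler divergence between instances $0$ and $j$ is at most $\Delta^2T/(2J)\le1/32$. Pinsker's inequality gives $\mathbb E_jN_j\le T/J+T/8\le T/4$. ∎

### F.1. Proof of Theorem 3

**(a)** Take $h=T^{-1/(2\nu+d)}$, $\Delta=\kappa_1h^\nu$, and $J=\Theta(h^{-d})$ disjoint bumps centered in $[1/4,3/4]^d$. Set
$$G\equiv-\kappa,\qquad g_j=\kappa(\tfrac12-\bar x)-\Delta\psi_j.$$
Each $g_j$ has norm at most $1$ and satisfies $g_j(\mathbf 1)\le-\kappa/2$. It is nonincreasing because $\Delta C_0/h\le\kappa$.

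Mix $z_j$ equally with a point $y$ such that $\bar y=1-\bar z_j-\Delta/\kappa$. This policy has mean constraint value at most $0$, so $\mathrm{OPT}\ge-\kappa/2+\Delta/2$. Also $f-g_j=-\kappa/2+\Delta\psi_j$ pointwise. For the $j$ given by Lemma 7,
$$\mathcal R(T)+\mathcal V_{ave}(T)\ge\Delta T/2-\Delta T/4=\kappa_1T^{a_0}/4.$$

**(b)** Let $g\equiv-\kappa$, and first suppose $d\ge2$. Put
$$h=\max\Big\{\frac{4C_0R_0}{\kappa T},\ T^{-1/(2\nu+d-1)}\Big\},\qquad\theta=\frac h{C_0},\qquad\Delta=\frac{\kappa_1}{\sqrt{Th^{d-1}}}\le\kappa_1h^\nu.$$
For small $\kappa_0$ and large $T$, the width $h$ is small. We can then place $J=\Theta(h^{1-d})\ge8$ disjoint bumps with centers in the cube and on the hyperplane $\bar x=\frac12-\theta$. Set
$$G_j=\frac\Delta\theta\Big(\frac12-\bar x\Big)-\Delta\psi_j.$$
Since $\Delta/\theta\le\kappa$, the norm of $G_j$ is at most $1$. In each coordinate the linear part has slope $-\Delta C_0/(dh)$, which dominates the derivative of the bump. Hence $G_j$ is nonincreasing.

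As $G_j(z_j)=0$, we have $\mathrm{OPT}\ge-\kappa(\frac12-\theta)$. The regret bound therefore forces
$$\mathbb E_j\sum_t(\tfrac12-\bar x_t)\ge\theta T-R_0/\kappa\ge3\theta T/4.$$
For the $j$ given by Lemma 7,
$$\mathcal V_{tail}(T)\ge\mathbb E_j\sum_tG_j(x_t)\ge\Delta T/2=\tfrac12\kappa_1\sqrt T\,h^{-(d-1)/2}.$$

For $d=1$, compare $G_0=\kappa(1-x)/\sqrt T$ with $G_1\equiv0$. Regret at most $\kappa T/4$ in instance $1$ gives $\mathbb E_1\sum_t(1-x_t)\ge3T/4$. The total variation distance between the two instances is at most $\kappa/2\le1/8$. So $\mathbb E_0\sum_t(1-x_t)\ge T/2$, and instance $0$ has $\mathcal V_{tail}(T)\ge\kappa\sqrt T/2$.

**(c)** Use $h$, $\Delta$ and the order of $J$ from part (a), with centers in $[0,1/4]^d$. Set $g\equiv-\kappa$ and $G_j=\Delta(1-\bar x)-\Delta\psi_j$. The point $z_j$ is feasible, so $\mathrm{OPT}\ge-\kappa/4$. Regret at most $\kappa T/4$ then forces $\mathbb E_j\sum_t(1-\bar x_t)\ge T/2$. Lemma 7 gives $\mathcal V_{tail}(T)\ge\Delta T/4$ for some $j$. ∎

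### F.2. Proof of Proposition 1

Put $n=\lceil T^{2\nu/(2\nu+1)}\rceil$, $h=16n/(\kappa T)$ and $\Delta=\kappa_1/\sqrt n$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$G_j(x)=\Delta\,\chi\big((z_j-x)/h\big),$$
where $z_0=1$ and $z_j=(2j-1)h$ for $1\le j\le J=\lfloor(1-h)/(2h)\rfloor$. For large $T$ we have $J\ge1/(4h)$.

To bound the norm, telescope $\chi(\cdot/h)$ over the widths $2^ih\le1$. This writes it as a sum of dilates of the compactly supported function $\chi(y)-\chi(y/2)$, plus a term of bounded norm. Hence $\|G_j\|=O(\Delta h^{-\nu})=O(\kappa_1)$, and all these instances are monotone and basic.

For $j\ge1$, let $E_j$ be the event that there are at least $n$ plays above $z_j-h$, and that more than half of the first $n$ exceed $z_j+h$. In instance $j$, this event causes over-provisioning of at least $\kappa nh/2=8n^2/T$. The assumed bound is at most $n^2/T$, so $\Pr_j(E_j)\le1/8$.

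The functions $G_0$ and $G_j$ agree on $[0,z_j-h]$. Stop the history at the $n$-th play above $z_j-h$. The stopped histories have divergence at most $n\Delta^2/2$, and they determine $E_j$. Pinsker's inequality gives $\Pr_0(E_j)\le1/4$.

Let $E$ be the event that at least $n$ plays exceed $1-h$. Recall that $G_0=\Delta$ on $[0,1-h]$.

- If $\Pr_0(E)<1/2$, instance $0$ has tail violation at least $\Delta(T-n)/2$.
- Otherwise $\Pr_0(E\setminus E_j)\ge1/4$ for each $j$. On that event, at least $n/2$ plays lie in $(z_j-h,z_j+h]$. These intervals are disjoint subsets of $[0,1-h]$, so the tail violation is at least $\Delta Jn/8\ge\kappa\Delta T/512$.

In both cases the violation is $\Omega(\Delta T)=\Omega(T^{(\nu+1)/(2\nu+1)})$. ∎
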